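# Minimax Optimal Scale-free Adversarial Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors and a lower-order term, the minimax regret of scale-free learning in adversarial Markov decision processes (MDPs) with unknown transitions and bandit feedback. Let $\Lambda=\sum_h\ell_{\infty,h}$ be the sum of the loss magnitudes of the $H$ layers. Without knowing these magnitudes, our algorithm has regret $\tilde{\mathcal O}(\Lambda(\sqrt{SAT}+HS^2A))$ with high probability against an adaptive adversary. The leading term improves the $\tilde{\mathcal O}(\Lambda S^{3/2}\sqrt{AT})$ bound of Chen and Zhang (2024) by a factor of $S$, and we prove a matching lower bound. The result also strengthens the recent minimax bounds for losses in $[0,1]$, which assume an oblivious adversary.

**Keywords:** adversarial MDP, scale-free learning, minimax regret, adaptive adversary.

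## 1 Introduction

In an adversarial MDP, a learner plays $T$ episodes in an unknown environment with $S$ states, $A$ actions and $H$ layers. The losses change arbitrarily between episodes, and only those along the learner's trajectory are revealed. An algorithm is *scale-free* if it needs no bound on their size. Chen and Zhang (2024) gave the first such algorithm. Its regret is $\tilde{\mathcal O}(\Lambda S^{3/2}\sqrt{AT})$, and they left open whether the rate $S\sqrt{AT}$, then the best for bounded losses, could be matched.

The benchmark has since moved. For losses in $[0,1]$, Li and Tsuchiya (2026b) and Zhang (2026) reached the minimax rate $H\sqrt{SAT}$. Inserting these algorithms into the clipping framework of Chen and Zhang does not give the optimal scale-free rate, for three reasons. Their guarantees concern losses fixed in advance, whereas clipped losses depend on the learner's past. Their guarantees scale with $H\max_h\ell_{\infty,h}$, which can be $H$ times larger than $\Lambda$. Finally, the framework explores each state separately, and this alone costs $\Lambda S^{3/2}\sqrt{AT}$.

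| Scale | Algorithm | Regret, up to logarithms | Adversary | Type |
|---|---|---|---|---|
| $[0,1]$ | Jin et al. (2020a) | $HS\sqrt{AT}$ (leading term) | adaptive | high prob. |
| $[0,1]$ | Levy et al. (2026) | $H^{7/4}\sqrt{SAT}$ | oblivious | high prob. |
| $[0,1]$ | Zhang (2026) | $H\sqrt{SAT}$ (leading term) | oblivious | expected |
| $[0,1]$ | Li and Tsuchiya (2026b) | $H\sqrt{SAT}+H^2S^3A^2\max\{SA,H^2\}$ | oblivious | high prob. |
| $[0,1]$ | **CAL-PO (Theorem 1)** | $H\sqrt{SAT}+H^2S^2A$ | adaptive | high prob. |
| unknown | Chen and Zhang (2024) | $\Lambda S^{3/2}\sqrt{AT}$ | adaptive | high prob. |
| unknown | **SCB-CAL (Theorem 7)** | $\Lambda(\sqrt{SAT}+HS^2A)$ | adaptive | high prob. |

*Table 1: Regret with unknown transitions, bandit feedback and layers of equal width.*

We remove all three obstacles. Our contributions are the following.

1. We give `CAL-PO`, a closed-form policy optimization method with regret $\tilde{\mathcal O}(\sqrt{SAT}+HS^2A)$ against an **adaptive** adversary whenever $\Lambda\le1$. It does not need to know how $\Lambda$ is divided among the layers.
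2. We give `RF-HOLD`, a reward-free method that covers all state-action pairs at once. After $2N$ episodes its coverage error is $\tilde{\mathcal O}(SA/N)$, with no further factor of $S$ or $H$.
3. We combine them into `SCB-CAL`, a **scale-free** algorithm whose leading regret term is $\tilde{\mathcal O}(\Lambda\sqrt{SAT})$. We show that an algorithm with this guarantee cannot do substantially better on any particular vector of layer scales.

## 2 Related Works

**Scale-free learning:** Adversarial bandits with an unknown range were studied by Putta and Agrawal (2022) and Hadiji and Stoltz (2023). The closest work is Chen and Zhang (2024). We keep their clipping rule and their idea of mixing in exploration policies to discover large losses. Our lower bound adapts the argument of Hadiji and Stoltz, which hides a rare and very large payoff.

**Minimax regrets for bounded losses:** Tiapkin et al. (2025) obtained $\sqrt S$ dependence under full information, and Kulkarni et al. (2026) obtained it under bandit feedback. Table 1 lists the later improvements. `CAL-PO` shares several ideas with this line of work:

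- Spreading an observed loss over the wait for the next visit is due to Kulkarni et al., building on Neu and Bartók (2016), and was refined by Li and Tsuchiya (2026b).
- Li and Tsuchiya (2026b) also truncate trajectories at rarely seen transitions. Both they and Zhang (2026) correct the model with temporal-difference errors.
- Regularized $Q$-functions appear in Li and Tsuchiya (2026a), and concentration of the policy drift along a trajectory appears in Levy et al. (2026).

Our model correction differs in that it uses no importance-weighted estimate in the policy update. It forecasts the model error by defensive forecasting (Vovk et al., 2005), which keeps every update bounded.

**Reward-free exploration:** The per-state scheme of Chen and Zhang follows Jin et al. (2020b). Our coverage criterion is of the kind studied by Li et al. (2023) and Amortila et al. (2024). To reach it without extra polynomial factors, we combine the union bound over count profiles of Zhang et al. (2023) with the reusable holdout of Dwork et al. (2015) and Blum and Hardt (2015).

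## 3 Adversarial MDPs with Normalized Losses

The states form layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state. There are $A\ge2$ actions. As in Chen and Zhang (2024), each layer has at most $S/H$ states. A random initial state can be modeled by one extra layer with zero loss. Let $Z_h$ be the set of pairs $z=(s,a)$ with $s\in\mathcal S_h$, and let $d=SA$. An unknown kernel $P(\cdot\mid z)$ leads to the next layer. We write $PV(z)=\sum_{s'}P(s'\mid z)V(s')$, and all value functions vanish at termination.

Before episode $t$, the adversary chooses a real-valued loss function $\ell_t$, which may depend on everything that happened in earlier episodes. The learner draws a Markov policy $\pi_t$, follows it, and observes the pairs $z_{t,1},\dots,z_{t,H}$ and their losses. With $q^\pi(z)$ the probability that $\pi$ visits $z$, define

$$
\mathcal R(T)=\max_\pi\sum_{t=1}^T\langle q^{\pi_t}-q^\pi,\ell_t\rangle,\qquad
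\ell_{\infty,h}=\max_{t\le T,\ z\in Z_h}|\ell_t(z)|,\qquad
\Lambda=\sum_{h=1}^H\ell_{\infty,h}.
$$

Fix $\delta\in(0,1)$ and let $\lambda=\lceil10\ln^2(2dT/\delta)\rceil$. An event is *negligible* if its probability is at most $\delta/(2dT)^8$. In particular, events of probability at most $2e^{-\lambda}$ are negligible. "With high probability" means outside the negligible events named in the proofs. There are fewer than $(2dT)^8$ of these in total, even when `CAL-PO` is run $T$ times.

In this section the losses are nonnegative and $\Lambda\le1$ surely. The individual scales $\ell_{\infty,h}$ remain unknown and may be random. The parameters are

$$
\gamma=\min\Big\{\frac14,\frac H{\sqrt{dT}}\Big\},\qquad \eta=\frac{\gamma}{20\lambda},\qquad
\theta=\min\Big\{\frac1{48H},\sqrt{\frac dT}\Big\},\qquad M=3600H^2\lambda .
$$

**The model.** An edge $(z,s')$ is *known* in episode $t$ if its number $n_t(z,s')$ of earlier traversals is at least $M$. Let $\epsilon_t(z,s')=3\sqrt{\lambda/n_t(z,s')}\le1/(20H)$ on known edges, and $\epsilon_t=0$ elsewhere. The kernels $P_t$ and $\hat P_t$ give each known edge its true and its empirical probability, respectively. Both send the remaining mass to a terminal state $\bot$.

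Let $q_t$ and $\hat q_t$ be the occupancy measures of $\pi_t$ under $P_t$ and $\hat P_t$. Let $I_t(z)$ indicate that episode $t$ reaches $z$ through known edges only. Then $\mathbb E_tI_t(z)=q_t(z)$, where $\mathbb E_t$ conditions on the past and on $\ell_t$. Let $\bar q_t$ be given by the forward recursion for $\hat q_t$ with edge weights $(1+\epsilon_t)\hat P_t$. The learner can compute

$$
\rho_t(z)=3\sum_{s'}\epsilon_t(z,s')\hat P_t(s'\mid z)\le\frac{0.15}H,\qquad
\kappa_t(z)=\frac{\bar q_t(z)}{\hat q_t(z)}-1\in[0,1],
$$

where $\kappa_t(z)=0$ if $\hat q_t(z)=0$.

**The correction.** Suppose that $V_t$, with values in $[0,3]$, has been computed on the layer after $z$. Define

$$
x_t(z)=(P_t-\hat P_t)V_t(z),\qquad v_t(z)=\operatorname{Var}_{\hat P_t(\cdot|z)}(V_t)+4\rho_t(z)\le3 .
$$

The model error $x_t(z)$ is unknown. When $I_t(z)=1$, the learner sees the unbiased sample $X_t(z)=V_t(s')-\hat P_tV_t(z)$. Here $s'$ is the next state, replaced by $\bot$ if the edge is not known.

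The learner adds a correction $u_t(z)$ in place of $x_t(z)$. For every pair $z$ and integer $j\ge0$, it keeps an *account* with a deposit $D$, initially $0$, and wealths $W^+,W^-$, initially $1$. Omitting the argument $z$, the rule is as follows.

- If $\hat q_t\le1/T$, set $u_t=-2\rho_t$. Otherwise select the account with $2^{-j-1}<\hat q_t\le2^{-j}$, and take one of the next two steps.
- *Deposit step.* If $D<3\cdot2^j\lambda/\theta$, set $u_t=-2\rho_t$ and add $\rho_t$ to $D$.
- *Forecast step.* Otherwise let $f_t=2^{-j}/\hat q_t\in[1,2)$ and set
$$
y_t=\rho_t\operatorname{sign}(W^+-f_tW^-),\qquad u_t=y_t-2\kappa_t\rho_t-8\theta v_t .
$$
If $I_t=1$, then after the episode multiply $W^+$ by $1+\theta(X_t-y_t)$ and $W^-$ by $1-\theta f_t(X_t-y_t)$.

The wealth $W^+$ grows if the forecasts $y_t$ are too low on average over the learner's visits. The wealth $W^-$ grows if they are too high on average over episodes, which is the average that matters to a fixed comparator. The sign of $y_t$ prevents their sum from growing in expectation.

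> **Algorithm 1: `CAL-PO` (Calibrated Policy Optimization)**
>
> Start with the uniform policy $\pi_1$ and *held losses* $c_1=0$. For $t=1,\dots,T$:
>
> 1. For $h=H,\dots,1$, compute $u_t$ on $Z_h$ and then
> $$Q_t=c_t+\tfrac1H+u_t+\hat P_tV_t,\qquad V_t(s)=-\tfrac1\eta\ln\sum_a\pi_t(a\mid s)e^{-\eta Q_t(s,a)}.$$
> 2. Play $\pi_t$. Update the counts and the wealths.
> 3. Set $c_{t+1}=(1-3\gamma)\big(c_t+I_t(\ell_t-c_t)\big)$ at every pair.
> 4. Set $\pi_{t+1}(a\mid s)=\pi_t(a\mid s)e^{-\eta\Delta_t(s,a)}$, where $\Delta_t(s,a)=Q_t(s,a)-V_t(s)$.

We have $0\le c_t\le\ell_{\infty,h}$ on $Z_h$ and $|u_t|\le3\rho_t+24\theta\le1/H$. Backward induction therefore gives $0\le Q_t,V_t\le\sum_h(\ell_{\infty,h}+2/H)\le3$, as was assumed above.

**Theorem 1.** *Suppose that the losses are nonnegative and $\Lambda\le1$ surely. Against any adaptive adversary, with probability at least $1-\delta$, `CAL-PO` satisfies*
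$$\mathcal R(T)=\mathcal O\big(\lambda^2(\sqrt{SAT}+HS^2A)\big).$$

**Remark 2.** For losses in $[0,1]$, division by $H$ gives the bound in Table 1. The assumption on layer widths is used only to bound $\sum_h|Z_h|\ell_{\infty,h}$ by $d/H$ and the number of edges by $S^2A/H$. For losses in $[0,1]$ and arbitrary widths with $S$ states in total, the same proof therefore gives $\tilde{\mathcal O}(H\sqrt{SAT}+H^3S^2A)$.

**Proof of Theorem 1.** The lemmas below are proved in Appendix A. Let $\sigma_t^2(z)=\operatorname{Var}_{P_t(\cdot|z)}(V_t)$, and let $\nu_t$ be the probability that episode $t$ uses an edge that is not known.

**Lemma 3.** *With high probability, at every pair and in every episode,*
$$
|x_t|\le\rho_t,\qquad|q_t-\hat q_t|\le\kappa_t\hat q_t,\qquad v_t\le\sigma_t^2+7\rho_t,
$$
*and $\mathbb E_t[I_t(X_t-y_t)^2]\le q_tv_t$ in forecast steps. Moreover, $\sum_t(\nu_t+\langle q_t,\kappa_t\rho_t\rangle)=\mathcal O(\lambda^2HS^2A)$.*

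Put $\zeta_t=Q_t-P_tV_t=c_t+1/H+u_t-x_t$. Telescoping $V_t$ along a trajectory gives $V_t(s_1)=\langle q_t,\zeta_t-\Delta_t\rangle$. Since $PV_t\ge P_tV_t$, it also gives $V_t(s_1)\le\langle q^\pi,\zeta_t-\Delta_t\rangle$ for every $\pi$. In addition,
$$\langle q^{\pi_t}-q^\pi,\ell_t\rangle\le\langle q_t-q^\pi,\ell_t+1/H\rangle+2\nu_t.$$
Hence the regret against $\pi$ is at most

$$
\underbrace{\sum_t\langle q_t-q^\pi,\Delta_t\rangle}_{①}
+\underbrace{\sum_t\langle q_t-q^\pi,\ell_t-c_t\rangle}_{②}
+\underbrace{\sum_t\langle q_t-q^\pi,x_t-u_t\rangle}_{③}+2\sum_t\nu_t .
$$

We bound the comparator's part of each term pair by pair, so the bounds hold for all $\pi$ simultaneously.

**Bounding ①:** The total variance along a trajectory is constant. As a consequence, occupancies fall slowly.

**Lemma 4.** *On the event of Lemma 3, $\langle q_t,\Delta_t^2+\sigma_t^2\rangle\le24$ and $\langle q_t,\Delta_t\rangle\le24\eta$. Also $q_{t+1}(z)+\gamma\ge(1-\gamma)(q_t(z)+\gamma)$ for every $z$.*

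The policy update gives $-\sum_t\Delta_t(s,a)=\eta^{-1}\ln(A\pi_{T+1}(a\mid s))\le\eta^{-1}\ln A$. Thus $①\le24\eta T+H\ln(A)/\eta$.

**Bounding ②:** An observed loss is held until the next visit, which takes about $1/q_t(z)$ episodes. The decay $1-3\gamma$ pays for any fall in the occupancy during that wait.

**Lemma 5.** *With high probability, $\sum_t(c_t(z)-\ell_t(z))\le\lambda/\gamma+2\gamma T\ell_{\infty,h}$ for all $h$ and $z\in Z_h$, and*
$$\sum_t\langle q_t,\ell_t-c_t\rangle\le\frac dH(1+3\gamma T)+\mathcal O(\sqrt{\lambda T}).$$

Since $H\le d$, this gives $②=\mathcal O(H\lambda/\gamma+d/H+\gamma Td/H+\sqrt{\lambda T})$.

**Bounding ③:** The two wealths control the two sides of this term.

**Lemma 6.** *With high probability, at every pair,*
$$
\sum_t(u_t-x_t)\le0,\qquad
\sum_tq_t(x_t-u_t)\le\mathcal O(\lambda^2/\theta)+\sum_tq_t(10\theta v_t+2\kappa_t\rho_t).
$$

Lemmas 3 and 4 give $\langle q_t,v_t\rangle\le26$. Therefore $③=\mathcal O(d\lambda^2/\theta+\theta T+\lambda^2HS^2A)$.

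Finally, $H/\gamma\le4H+\sqrt{dT}$ and $d/\theta\le48Hd+\sqrt{dT}$, while $\eta T$, $\gamma Td/H$ and $\theta T$ are all at most $\sqrt{dT}$. Adding the bounds proves the theorem. ∎

## 4 Scale-free Adversarial MDPs

### 4.1 Minimax optimal regret

We now allow arbitrary real losses. Clipping creates one new difficulty: the comparator may profit from large losses that the learner never sees. We therefore need exploration policies that notice such losses wherever a comparator can reach them.

`RF-HOLD` finds these policies by optimistic planning towards rarely visited pairs. Its value functions depend on its own data, and a bonus valid for all value functions would cost an extra factor of up to $S$. Instead, each pair has a multiplier $k(z)$, which doubles only when a holdout sample shows that the bonus is too small.

> **Algorithm 2: `RF-HOLD` (Reward-free Exploration with a Holdout)**
>
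> Input $N\le T$. Set $k(z)=1$ for all $z$. For rounds $t=1,\dots,N$:
>
> 1. Let $n_t(z)$ count the visits to $z$ in earlier training episodes. Let $m=m_t(z)$ be the largest element of $\{0,2\lambda,4\lambda,8\lambda,\dots\}$ that is at most $n_t(z)/8$.
> 2. Proceed backward through the layers, with $V_t(s)=\max_aQ_t(s,a)$. If $m=0$, set $Q_t(z)=1$. Otherwise:
>    - Let $g_t(z)$ be the mean plus one quarter of the variance of $V_t$ under the empirical law of the first $m$ training successors of $z$.
>    - Let $g'_t(z)$ be the mean of $V_t$ over the first $m$ holdout successors of $z$. Double $k(z)$ while $g_t(z)+k(z)/m<g'_t(z)+9\lambda/m$. Skip this check if fewer than $m$ holdout successors are available.
>    - Set $Q_t(z)=\min\{1,g_t(z)+k(z)/m\}$.
> 3. Let $\pi^t$ be greedy for $Q_t$, with a fixed tie-breaking rule. Play it for one training episode and one holdout episode.
>
> Return $\pi^1,\dots,\pi^N$.

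> **Algorithm 3: `SCB-CAL` (Scale Clipping with Calibration)**
>
> If $T\le16d$, play a fixed policy. Otherwise let $N=\lceil\sqrt{dT}\rceil$ and $\beta=\sqrt{d/T}$, and run `RF-HOLD`. Set $C_1=\dots=C_H=G=0$ and start a copy of `CAL-PO`. Every copy is tuned for $T$ episodes. For $t=2N+1,\dots,T$:
>
> 1. With probability $\beta$, play a uniformly drawn policy among $\pi^1,\dots,\pi^N$.
> 2. Otherwise play the policy $\tilde\pi_t$ proposed by the current copy. Send that copy the trajectory with losses $(\ell_t^c(z_{t,h})+C_h)/(2G)$. Here $\ell^c_t$ is $\ell_t$ clipped to $[-C_h,C_h]$ on $Z_h$, and $0/0=0$.
> 3. In either case, for each $h$ with $|\ell_t(z_{t,h})|>C_h$, set $C_h=2|\ell_t(z_{t,h})|$.
> 4. If $\sum_hC_h>G$, set $G=2\sum_hC_h$ and start a new copy.

**Theorem 7 (main result).** *For arbitrary real losses chosen by an adaptive adversary, with probability at least $1-\delta$, `SCB-CAL` satisfies*
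$$
\mathcal R(T)=\mathcal O\Big(\sum_{h=1}^H\ell_{\infty,h}\,\big(\lambda^4\sqrt{SAT}+\lambda^2HS^2A\big)\Big).
$$

**Remark 8.** The first term dominates once $T\ge H^2S^3A$. Since $\mathcal R(T)\le2\Lambda T$ and $\min\{T,HS^2A\}\le S^{3/2}\sqrt{AT}$, the theorem implies the bound of Chen and Zhang (2024) for every $T$, up to logarithms. The algorithm runs in polynomial time. It is also strongly scale-free: multiplying the losses by a positive constant rescales $C_h$ and $G$ and changes no decision.

**Proof of Theorem 7.** If $T\le16d$, then $\mathcal R(T)\le2\Lambda T\le8\Lambda\sqrt{dT}$. Otherwise $2N\le T$ and $\beta\le1/4$. Let $\mu=\frac1N\sum_{t\le N}q^{\pi^t}$. The following lemma and Lemma 10 are proved in Appendix B.

**Lemma 9 (`RF-HOLD` guarantee).** *There is $K=\mathcal O(d\lambda^3)$ such that, with high probability, for every policy $\pi$ and layer $h$,*
$$\sum_{z\in Z_h}\frac{q^\pi(z)}{1+N\mu(z)}\le\frac KN .$$

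Let $C_{t,h}$ be the threshold at the start of episode $t$. On $Z_h$, define $o_t=|\ell_t|\mathbf 1\{|\ell_t|>C_{t,h}\}$, so that $|\ell_t-\ell_t^c|\le o_t$. Let $\mathcal T$ be the set of episodes given to `CAL-PO`. The regret against $\pi$ is at most

$$
2\Lambda(T-|\mathcal T|)
+\underbrace{\sum_{t\in\mathcal T}\langle q^{\tilde\pi_t}-q^\pi,\ell^c_t\rangle}_{①}
+\underbrace{\sum_{t>2N}\langle q^{\tilde\pi_t}+q^\pi,o_t\rangle}_{②}.
$$

By inequality (2) in Appendix A, with high probability $T-|\mathcal T|\le2N+2\beta T+\lambda$.

**Bounding ①:** While one copy is running, the thresholds are nondecreasing and sum to at most $G$. Its losses therefore satisfy the assumptions of Theorem 1. Regard the coins and the exploration episodes as part of its adaptive adversary, and extend its run to $T$ episodes with zero losses. The offsets $C_{t,h}$ cost every policy the same amount, so the copy contributes at most $2G$ times the bound of Theorem 1. Successive values of $G$ at least double and never exceed $4\Lambda$. Hence $①=\mathcal O(\Lambda\lambda^2(\sqrt{dT}+HS^2A))$.

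**Bounding ②:** Each observed outlier at least doubles a threshold. This limits the outlier mass under the policies that are played.

**Lemma 10.** *With high probability, $\sum_{t>2N}\langle(1-\beta)q^{\tilde\pi_t}+\beta\mu,\,o_t\rangle\le3\lambda\Lambda$.*

Lemma 9 transfers this bound to every comparator, because
$$
\sum_{z\in Z_h}q^\pi(z)o_t(z)=\sum_{z\in Z_h}\frac{q^\pi(z)}{1+N\mu(z)}\big(o_t(z)+N\mu(z)o_t(z)\big)
\le\frac KN\ell_{\infty,h}+K\sum_{z\in Z_h}\mu(z)o_t(z).
$$
Thus $②\le\Lambda(4\lambda+KT/N+3K\lambda/\beta)=\mathcal O(\Lambda\lambda^4\sqrt{dT})$, which completes the proof. ∎

### 4.2 Lower bound

One might hope for a better rate at particular layer scales, for instance when only the first layer carries loss. The next theorem, proved in Appendix B.3, rules this out for algorithms that are near-optimal at all scales.

**Theorem 11.** *Let $A\ge3$, let $S/H\ge4$ be an integer, and let $H\ge2\log_2(S/H)+6$. Suppose that an algorithm satisfies $\mathbb E\mathcal R(T)\le B\Lambda$ on every instance with a fixed loss function, where $0<B\le T/2$. Then for all $L_1,\dots,L_H\ge0$ there is such an instance with $\ell_{\infty,h}=L_h$ for every $h$, on which*
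$$\mathbb E\mathcal R(T)\ge\frac{SAT}{192B}\sum_hL_h .$$
*In particular, $B\ge\sqrt{SAT/192}$.*

## 5 Conclusion

For $T\ge H^2S^3A$, under the mild size conditions of Theorem 11, the minimax scale-free regret is $\tilde\Theta(\sum_h\ell_{\infty,h}\sqrt{SAT})$. Neither an unknown scale nor an adaptive adversary changes the rate by more than logarithmic factors. We have not removed the additive term $\Lambda HS^2A$, so the optimal rate for smaller $T$ remains open. We have also not optimized the logarithms.

## References

- P. Amortila, D. Foster, A. Krishnamurthy (2024). Scalable online exploration via coverability. arXiv:2403.06571.
- A. Blum, M. Hardt (2015). The Ladder: a reliable leaderboard for machine learning competitions. ICML.
- M. Chen, X. Zhang (2024). Scale-free adversarial reinforcement learning. COLT; arXiv:2403.00930.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. NeurIPS.
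- H. Hadiji, G. Stoltz (2023). Adaptation to the range in K-armed bandits. JMLR 24(13).
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu (2020a). Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu (2020b). Reward-free exploration for reinforcement learning. ICML.
- A. Kulkarni, K. Nguyen, W. Chang, Y. Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- O. Levy, A. Rosenberg, A. Cohen, Y. Mansour (2026). Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
- G. Li, Y. Yan, Y. Chen, J. Fan (2023). Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv preprint.
- M. Li, T. Tsuchiya (2026a). Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362.
- M. Li, T. Tsuchiya (2026b). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
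- G. Neu, G. Bartók (2016). Importance weighting without importance weights. JMLR 17.
- S. R. Putta, S. Agrawal (2022). Scale-free adversarial multi armed bandits. ALT.
- D. Tiapkin, E. Chzhen, G. Stoltz (2025). Narrowing the gap between adversarial and stochastic MDPs via policy optimization. AISTATS.
- V. Vovk, A. Takemura, G. Shafer (2005). Defensive forecasting. AISTATS.
- M. Zhang (2026). B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
- Z. Zhang, Y. Chen, J. Lee, S. Du (2023). Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.

## Appendix A. Omitted details for Section 3

We use the inequalities of Bernstein, Azuma and Ville. The last says that a nonnegative supermartingale started at $a$ ever exceeds $ae^\lambda$ with probability at most $e^{-\lambda}$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
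$$\ln\mathbb Ee^Y\le\mathbb EY+\mathbb EY^2\qquad\text{if }|Y|\le1.\tag{1}$$
For adapted $Y_t\in[0,1]$, apply Ville's inequality with the bounds $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Outside a negligible event, for all $n$,
$$
\sum_{t\le n}\mathbb E_tY_t\le2\sum_{t\le n}Y_t+2\lambda,\qquad
\sum_{t\le n}Y_t\le2\sum_{t\le n}\mathbb E_tY_t+\lambda.\tag{2}
$$

### A.1 Proof of Lemma 3

Fix an edge $(z,s')$ and $n\le T$. Let $k$ count its traversals in the first $n$ visits to $z$, and let $a=nP(s'\mid z)$. Successive successors of $z$ are i.i.d., so Bernstein's inequality gives $|k-a|\le2\sqrt{\lambda a}+\lambda$ outside a negligible event. If $k\ge25\lambda$, then $\sqrt a\le\sqrt\lambda+\sqrt{k+2\lambda}\le1.25\sqrt k$, and hence $|k-a|\le3\sqrt{\lambda k}$. With high probability, therefore, in all episodes
$$|P_t-\hat P_t|\le\epsilon_t\hat P_t\quad\text{on every known edge}.\tag{3}$$
Whether (3) holds is decided before episode $t$. In the rest of Appendix A we stop every supermartingale at its first failure, so we may assume (3) throughout.

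If $\varphi$ takes values in $[0,R]$, then applying (3) to $\varphi-\varphi(\bot)$ gives $|(P_t-\hat P_t)\varphi|\le R\rho_t/3$. We use this three times.

- With $\varphi=V_t$, it gives $|x_t|\le\rho_t$.
- With $\varphi=(V_t-P_tV_t(z))^2$, it gives $\operatorname{Var}_{\hat P_t}(V_t)\le\sigma_t^2+3\rho_t$, so $v_t\le\sigma_t^2+7\rho_t$.
- With $\varphi=(V_t-\hat P_tV_t(z))^2$, it shows that, given a visit, $\mathbb E_t(X_t-y_t)^2\le\operatorname{Var}_{\hat P_t}(V_t)+3\rho_t+3\rho_t^2\le v_t$.

Let $\varepsilon_h$ denote the value of $\epsilon_t$ on the $h$-th edge of a path. For a path of known edges, the ratio of its $P_t$-probability to its $\hat P_t$-probability differs from $1$ by at most $\prod_h(1+\varepsilon_h)-1\le2\sum_h\varepsilon_h\le1/10$. Summing over paths gives $|q_t-\hat q_t|\le\bar q_t-\hat q_t=\kappa_t\hat q_t$.

Write $\hat{\mathbb E}$ for expectation under $(\hat P_t,\pi_t)$. By the Markov property,
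$$
\langle q_t,\kappa_t\rho_t\rangle\le2\langle\bar q_t-\hat q_t,\rho_t\rangle
\le12\,\hat{\mathbb E}\sum_{k<h}\varepsilon_k\varepsilon_h
\le6H\,\hat{\mathbb E}\sum_h\varepsilon_h^2
\le12\,\mathbb E_t\Big[H\sum_h\varepsilon_h^2\Big].
$$
There are $E\le S^2A/H$ edges. The last bracket lies in $[0,1]$, and its realized values sum over $t$ to at most $9H\lambda E(1+\ln T)$. Also, at most $EM$ episodes use an edge that is not known. Two applications of (2) finish the proof. ∎

### A.2 Proof of Lemma 4

Fix $t$ and drop it from $Q,V,\Delta,\sigma,\zeta$. All trajectories follow $(P_t,\pi_t)$, and sums and products stop at termination. Let $\mathbb E_a$ average over $a\sim\pi_t(\cdot\mid s)$.

Since $\mathbb E_ae^{-\eta\Delta}=1$, Jensen's inequality and (1) give $0\le\mathbb E_a\Delta\le\eta\,\mathbb E_a\Delta^2$. Consequently,
$$
\mathbb E_aQ^2\ge V(s)^2+\mathbb E_a\Delta^2,\qquad
P_t(V^2)=(Q-\zeta)^2+\sigma^2\ge Q^2-6|\zeta|+\sigma^2 .
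$$
On $Z_h$ we have $|\zeta|\le\ell_{\infty,h}+3/H$, so $|\zeta|$ sums to at most $4$ along any path. Telescoping $V^2$ from any starting state $s$ yields
$$\mathbb E\Big[\sum_k\big(\Delta(z_k)^2+\sigma^2(z_k)\big)\,\Big|\,s\Big]\le24.\tag{4}$$
This proves the first two claims.

For the third, let $w(s)=\mathbb E_ae^{\Delta/10}-1$. Then $0\le w(s)\le\mathbb E_a\Delta^2/50$, and (4) gives $\mathbb E[\sum_kw(s_k)\mid s]\le1/2$. As in Khasminskii's lemma, the identity
$$\prod_k(1+w(s_k))=1+\sum_kw(s_k)\prod_{i>k}(1+w(s_i))$$
and backward induction give $\mathbb E[\prod_k(1+w(s_k))\mid s]\le2$.

Let $\Sigma_h=\sum_{k\le h}\Delta(z_k)$. The variable $e^{\Sigma_h/10}/\prod_{k\le h}(1+w(s_k))$ has mean one, so Cauchy–Schwarz gives $\mathbb Ee^{\Sigma_h/20}\le\sqrt2$. Known edges stay known, and $\Sigma_h\le20\lambda+20e^{\Sigma_h/20-\lambda}$. Hence, for $z\in Z_h$,
$$
q_{t+1}(z)\ge\mathbb E\big[I_t(z)e^{-\eta\Sigma_h}\big]\ge q_t(z)-20\eta\big(\lambda q_t(z)+2e^{-\lambda}\big)\ge q_t(z)-\gamma\big(q_t(z)+\gamma\big).
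$$
The last step uses $20\eta\lambda=\gamma$ and $2e^{-\lambda}\le\gamma$. ∎

### A.3 Proof of Lemma 5

Fix $z\in Z_h$, and put $p_t=q_t+\gamma$ and $\Phi_t=c_t/p_t$. Lemma 4 and the inequality $1-3\gamma\le(1-\gamma)(1-2\gamma)$ give $\Phi_{t+1}\le(1-2\gamma)(c_t+I_t(\ell_t-c_t))/p_t$. Therefore
$$
(1-2\gamma)c_t-\ell_t+\Phi_{t+1}-\Phi_t\le Y_t:=(1-2\gamma)c_t-\ell_t-\frac{2\gamma c_t}{p_t}+(1-2\gamma)\frac{I_t(\ell_t-c_t)}{p_t}.
$$
The last term has absolute value at most $1/\gamma$ and conditional second moment at most $|\ell_t-c_t|/p_t$. By (1),
$$
\frac1\gamma\ln\mathbb E_te^{\gamma Y_t}\le\frac\gamma{p_t}\Big[(1+2q_t)(c_t-\ell_t)+|c_t-\ell_t|-2(1+p_t)c_t\Big]\le0 .
$$
Indeed, the first two terms in the bracket sum to at most $0$ if $c_t\le\ell_t$, and to at most $2(1+q_t)c_t$ otherwise. Ville's inequality gives $\sum_tY_t\le\lambda/\gamma$. The first claim follows because $\Phi_1=0$, $\Phi_{T+1}\ge0$ and $c_t\le\ell_{\infty,h}$.

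For the second claim, the update of $c_t$ gives $I_t(\ell_t-c_t)\le c_{t+1}-c_t+3\gamma\ell_{\infty,h}$. Summing over episodes and pairs,
$$\sum_t\langle I_t,\ell_t-c_t\rangle\le(1+3\gamma T)\sum_h|Z_h|\ell_{\infty,h}\le\frac dH(1+3\gamma T).$$
Each summand on the left lies in $[-1,1]$, so Azuma's inequality completes the proof. ∎

### A.4 Proof of Lemma 6

Fix a pair and its account $j$, and let $\sum'$ run over the forecast steps of this account. All wealth multipliers lie in $[1/2,3/2]$. In a forecast step, the expected increment of $W^++W^-$ is
$$\theta q_t(x_t-y_t)(W^+-f_tW^-)\le0,$$
by $|x_t|\le\rho_t$ and the choice of $y_t$. By Ville's inequality, both wealths stay below $2e^\lambda$ with high probability.

For $|r|\le1/2$ we have $1/(1+r)\le1-r+2r^2$. By Lemma 3 and $f_t<2$, the processes
$$
\frac{\exp\big(\theta\sum'q_t(x_t-y_t-2\theta v_t)\big)}{W^+},\qquad
\frac{\exp\big(\theta\sum'q_tf_t(y_t-x_t-4\theta v_t)\big)}{W^-}
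$$
are therefore supermartingales started at $1$. They stay below $e^\lambda$ with high probability. Taking logarithms and substituting $f_t=2^{-j}/\hat q_t$ gives
$$
{\sum}'q_t(x_t-y_t-2\theta v_t)\le\frac{3\lambda}\theta,\qquad
{\sum}'\frac{q_t}{\hat q_t}(y_t-x_t-4\theta v_t)\le\frac{3\cdot2^j\lambda}\theta.\tag{5}
$$

Since $|q_t/\hat q_t-1|\le\kappa_t\le1$ and $|y_t-x_t|\le2\rho_t$, each summand of the second sum is at least $u_t-x_t$. Outside forecast steps, $u_t-x_t\le-\rho_t\le0$. If the account ever takes a forecast step, its deposit steps have contributed at most $-3\cdot2^j\lambda/\theta$ to $\sum_t(u_t-x_t)$. This cancels the second bound in (5) and proves the first claim.

For the second claim, we split the episodes into three groups.

- By (5), the forecast steps of the account contribute at most $3\lambda/\theta+\sum'q_t(10\theta v_t+2\kappa_t\rho_t)$.
- In its deposit steps, $q_t\le2^{1-j}$ and $x_t-u_t\le3\rho_t$. They contribute at most $6\cdot2^{-j}(3\cdot2^j\lambda/\theta+1)\le24\lambda/\theta$.
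- Episodes with $\hat q_t\le1/T$ contribute at most $1$ in total.

At most $\log_2(2T)\le\lambda$ accounts of the pair are ever used, which proves the claim. ∎

## Appendix B. Omitted details for Section 4

### B.1 Proof of Lemma 9

Give each pair $z$ two infinite lists of independent draws from $P(\cdot\mid z)$. Training episodes read successors from the first list, and holdout episodes read them from the second. In this proof $V_t\in[0,1]$ is the value function of `RF-HOLD`, and $\sigma_t^2(z)=\operatorname{Var}_{P(\cdot|z)}(V_t)$.

A multiplier doubles only when $k<m+9\lambda<N$. Hence each of $k(z)$ and $m_t(z)$ ranges over a fixed set of at most $J=2+\log_2N$ values.

We use the following consequence of (1). If $\bar Y$ is the mean of $m$ i.i.d. centered variables in $[-1,1]$ with variance at most $\sigma^2$, then
$$\mathbb E\exp\big(\alpha m(\pm\bar Y-\alpha\sigma^2)\big)\le1\qquad\text{for }0<\alpha\le1.\tag{6}$$

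**Step 1: no check is skipped.** Let $n'_t(z)$ count earlier holdout visits. The two episodes of a round use the same policy, so (2) gives $n_t\le4n_t'+5\lambda$ for all $t$ and $z$, with high probability. If $m_t>0$, then $n_t\ge16\lambda$, and so $n_t'\ge n_t/8\ge m_t$.

On this event the run agrees with an *ideal run*, which omits the holdout episodes and always reads the first $m$ entries of the holdout list directly.

**Step 2: the holdout stays accurate.** Fix $z$. In the ideal run, its holdout list acts only through the nondecreasing sequence of values of $k(z)$ at the ends of the rounds. There are at most $(N+1)^J$ such sequences.

For each sequence, consider the run in which $k(z)$ is forced to follow it. In that run $V_t$ and $m_t(z)$ are independent of the holdout list of $z$. Apply (6) with $\alpha=1/8$, and take a union bound over the sequences. One of the forced runs is the ideal run, and $2(N+1)^Je^{-\lambda}\le\delta/(2dT)^8$. So with high probability, whenever $m_t(z)>0$,
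$$|g_t'-PV_t|\le\frac{\sigma_t^2}8+\frac{8\lambda}{m_t}.\tag{7}$$

**Step 3: the training errors are small in total.** A *configuration* $\omega$ assigns values $(m(z),k(z))$ to all pairs. Together with the training lists, it determines a value function $V^\omega$ through the backward recursion without checks. On layer $h+1$, this function depends only on the lists of layers after $h$.

For $z\in Z_h$ with $m=m(z)>0$, put $Y(s')=V^\omega(s')-PV^\omega(z)$ and $\sigma^2=P(Y^2)$. Let $\hat P$ be the empirical law of the first $m$ training successors of $z$. Define
$$
\xi(z,\omega)=m\max\Big\{0,\ |\hat PY|-\frac{\sigma^2}{16},\ |\hat P(Y^2)-\sigma^2|-\frac{\sigma^2}{16}\Big\},
$$
and set $\xi(z,\omega)=0$ if $m=0$. The variance of $Y^2$ is at most $\sigma^2$. By (6), the expectation of $e^{\xi(z,\omega)/16}$ given the lists of later layers is at most $5$.

The configurations of a run increase coordinatewise, so they lie on a maximal chain of the product order. Such a chain has at most $2dJ$ elements, and there are at most $(2d)^{2dJ}$ chains. For a fixed chain, let $\xi_z$ be the maximum of $\xi(z,\omega)$ along it. Given the later lists, the $\xi_z$ of one layer are independent. Integrating out layers $1,2,\dots,H$ in turn gives
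$$\mathbb E\exp\Big(\sum_z\xi_z/16\Big)\le(10dJ)^d .$$
By Markov's inequality and a union bound, outside a negligible event every chain satisfies
$$\sum_z\xi_z\le16\big(d\ln(10dJ)+2dJ\ln(2d)+\lambda\big)=\mathcal O(d\lambda).\tag{8}$$

Now take a chain that contains the actual run. We have $g_t-PV_t=\hat PY+\frac14\hat P(Y^2)-\frac14(\hat PY)^2$ and $(\hat PY)^2\le|\hat PY|$. The definition of $\xi_z$ therefore yields
$$
\frac{\sigma_t^2}8-\frac{2\xi_z}{m_t}\le g_t-PV_t\le\frac{\sigma_t^2}3+\frac{2\xi_z}{m_t}.\tag{9}
$$

**Step 4: two Bellman inequalities.** By (7) and (9), $k(z)$ doubles only while it is below $17\lambda+2\xi_z$. Thus $k(z)\le34\lambda+4\xi_z$. Put
$$r_t(z)=\frac1{1+n_t(z)},\qquad b_t(z)=16(34\lambda+6\xi_z)\,r_t(z).$$
We have $m_t\le1+n_t\le16m_t$ if $m_t>0$, and $1+n_t\le16\lambda$ otherwise. So at every pair,
$$
Q_t\le PV_t+\frac{\sigma_t^2}3+b_t,\qquad\text{and either }Q_t=1\text{ or }Q_t\ge PV_t-\frac{\sigma_t^2}8+r_t.\tag{10}
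$$
The upper bound comes from (9). The lower bound comes from the check and (7).

A change of variable removes the variances. The functions $\phi(v)=3v-v^2$ and $\psi(v)=v+v^2$ have slopes in $[1,3]$ on $[0,1]$. They satisfy $P\phi(V_t)=\phi(PV_t)-\sigma_t^2$ and $P\psi(V_t)=\psi(PV_t)+\sigma_t^2$. Hence (10) implies
$$
\psi(Q_t)\le P\psi(V_t)+3b_t,\qquad \phi(Q_t)\ge\min\{1,\ r_t+P\phi(V_t)\}.
$$
Apply backward induction to the second inequality under an arbitrary policy $\pi$, and telescope the first under the greedy policy $\pi^t$. This gives
$$
\mathbb E^\pi\min\Big\{1,\sum_hr_t(z_h)\Big\}\le\phi(V_t(s_1))\le3\psi(V_t(s_1))\le9\langle q^{\pi^t},b_t\rangle.\tag{11}
$$

**Step 5: summation.** By (2), with high probability $\sum_tq^{\pi^t}(z)r_t(z)\le2(1+\ln N)+2\lambda\le4\lambda$ for every $z$. With (8), the right side of (11) sums over $t$ to $\mathcal O(d\lambda^2)$.

Inequality (2) also gives $1+n_t(z)\le2\lambda(1+N\mu(z))$. Since $r_t\le1$, for every $t$ and $h$ the left side of (11) is at least
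$$\frac1{2\lambda}\sum_{z\in Z_h}\frac{q^\pi(z)}{1+N\mu(z)} .$$
Summing over the $N$ rounds proves the lemma. ∎

### B.2 Proof of Lemma 10

Fix $h$. Each nonzero value of $o_t(z_{t,h})$ is more than twice the previous one, so $\sum_to_t(z_{t,h})\le2\ell_{\infty,h}$.

Let $R_t$ be the largest absolute loss on $Z_h$ in episodes $2N+1,\dots,t$, with $R_{2N}=0$. It is determined before the coin of episode $t$ is tossed, and here $\mathbb E_t$ averages over that coin too. Put $Y_t=o_t(z_{t,h})/R_t\in[0,1]$, with $0/0=0$. By (2), with high probability
$$\sum_{t=\tau}^T(\mathbb E_tY_t-2Y_t)\le2\lambda\qquad\text{for every }\tau>2N.$$
Multiply by $R_\tau-R_{\tau-1}\ge0$ and sum over $\tau$. The result is
$$\sum_t\mathbb E_to_t(z_{t,h})\le2\sum_to_t(z_{t,h})+2\lambda R_T\le3\lambda\ell_{\infty,h}.$$
The conditional law of $z_{t,h}$ is $(1-\beta)q^{\tilde\pi_t}+\beta\mu$ on $Z_h$. Summing over $h$ completes the proof. ∎

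### B.3 Proof of Theorem 11

Each of the layers $2,\dots,H$ has a *safe* state, a *sink*, a *prize* state, and *corridor* states $1,\dots,w$, where $w=S/H-3$. The base instance has the following deterministic transitions.

- At $s_1$, action $1$ leads to the safe state, and the other actions lead to corridor state $1$.
- Safe states lead to safe states. Sinks and prize states lead to sinks.
- At corridor state $i$, actions $1$ and $2$ lead to corridor states $\min\{2i-1,w\}$ and $\min\{2i,w\}$. The other actions lead to the sink.

The loss on layer $h$ is $L_h$, except that it is zero at $(s_1,1)$ and at safe states. Write $\Lambda_0=\sum_hL_h$.

A *test* is a pair consisting of a reachable corridor state in layers $2,\dots,H-1$ and an action $a\ge3$. All corridor states are reachable from layer $2+\lceil\log_2w\rceil$ on. The number $m$ of tests therefore satisfies
$$m\ge\frac H2\cdot\frac S{4H}\cdot\frac A3=\frac{SA}{24},\qquad m\ge H-2\ge8 .$$
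An episode plays at most one test, and an episode that plays one has loss $\Lambda_0$. The best policy has loss zero. So the expected regret is at least $\Lambda_0\bar N$, where $\bar N$ is the expected number of tests played.

Put $p=2B/T\le1$, and suppose that $\bar N\le m/(4p)$. Then some test is played at most $\min\{1/(4p),T/8\}$ times in expectation. Modify the instance so that this test leads to the next prize state with probability $p$, and give that state loss $-R$.

Couple the two runs until the prize is first reached. This happens with probability at most $1/4$, so in the modified instance the test is played at most $3T/8$ times in expectation. The learner's expected total loss is thus at least $-3pRT/8$. The policy that always plays this test has expected total loss at most $T(\Lambda_0-pR)$. The assumed guarantee now gives
$$\tfrac54BR-\Lambda_0T\le B(\Lambda_0+R),$$
which is false for large $R$. Hence $\bar N>m/(4p)\ge SAT/(192B)$, which proves the first claim. Comparing it with the guarantee $B\Lambda_0$ on the base instance proves the second. ∎
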